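# The Price of Stability in Classification: A Factor of Two and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability-based classifier selection seeks a rule that is accurate and that changes little when the training sample is redrawn. We determine when both goals can be met without a model for the labels. For every nontrivial VC class and every nonatomic feature distribution, the disagreement between independently trained classifiers can vanish uniformly if the error may be twice the best error in the class, and no smaller factor suffices. For linear classifiers with $d$ Gaussian features, best error at most $\varepsilon$ and $n$ observations, we find the minimax disagreement on both sides of this threshold. It is of order $\varepsilon$ below the factor two and of order $\sqrt{d\varepsilon/n}$ above it. A polynomial-time two-stage algorithm attains the latter rate with a linear boundary and error $O(\varepsilon)$. It applies to log-concave features and does not need to know $\varepsilon$. Its decision boundary instability has the optimal order $d\varepsilon/n$. In contrast, every rule that selects among finitely many standard large-margin classifiers can have boundary instability of order $d\sqrt{\varepsilon}/n$, up to a logarithm.

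## 1 Introduction

A classification procedure turns labelled data into a rule for labelling new subjects. Its usual measure of quality is the generalization error (GE). When the rule supports a scientific conclusion, it also matters whether an independent study would have produced the same rule (Breiman, 1996; Yu, 2013). Sun et al. (2016) measured this by the classification instability (CIS), the probability that two independently trained classifiers disagree on a new subject. Sun et al. (2017) introduced the decision boundary instability (DBI), a variance of the fitted boundary. They proposed to retain the large-margin classifiers with nearly minimal GE and then to choose the one with the smallest DBI.

This proposal raises three questions. Can a procedure be both most accurate and stable, once the variability of the selection step is counted? How small can the instability of an accurate procedure be? Do the usual large-margin classifiers come close to that limit?

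Existing theory treats related questions under a model for the labels, or when the two studies share random numbers. Without either, several algorithms learn a linear classifier whose error is within a constant factor of the best error $\varepsilon$ (Awasthi et al., 2017; Diakonikolas et al., 2020; Zheng, 2026). Those guarantees imply only that the CIS is $O(\varepsilon)$, a bound that does not vanish as the sample grows.

In this article, we answer the three questions for arbitrary labels and fully independent studies.

First, stability has an exact price. Uniformly vanishing CIS is compatible with twice the best error in a class, and with no smaller multiple (Theorem 1). The lower bound covers all procedures, including nonlinear and randomized ones. For linear benchmarks, the minimax CIS drops from order $\varepsilon$ to order $\sqrt{d\varepsilon/n}$ as the permitted factor passes two (Theorem 2).

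Second, the optimal rate is attained by a linear classifier that can be computed in polynomial time (Theorem 3). The algorithm starts from a support vector machine (SVM) and refines it with a truncated loss whose scale is learned along with the boundary. The main step is to show that the joint iteration contracts, whatever the pattern of the label noise.

Third, the standard large-margin classifiers miss the optimal DBI by a factor of about $\varepsilon^{-1/2}$, and selection among them cannot repair this (Theorem 4).

Section 2 gives the definitions. Section 3 describes the accuracy–stability frontier and its relation to earlier work. Section 4 presents the algorithm, and Section 5 compares it with large-margin selection. Section 6 discusses what remains open. All proofs are in the Appendix.

## 2 Accuracy and Instability

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ have distribution $P$, with feature marginal $P_X$, and let $\mathrm{err}(h)=P(h(X)\ne Y)$. A *procedure* maps an i.i.d. sample $\mathcal D_n$, and possibly its own random numbers, to a classifier $\hat h$ in a jointly measurable way. Let $\hat h'$ be an independent copy of $\hat h$. Define
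$$\mathrm{GE}=E\,\mathrm{err}(\hat h),\qquad \mathrm{CIS}=P\{\hat h(X)\neq\hat h'(X)\}.$$
Clearly $\mathrm{CIS}\le2\,\mathrm{GE}$. In terms of the mean prediction $H_P(x)=E\hat h(x)$,
$$\mathrm{GE}=\tfrac12E[1-YH_P(X)],\qquad \mathrm{CIS}=\tfrac12E[1-H_P(X)^2].\tag{1}$$

Write $Z=(1,X^T)^T$. For a unit vector $u=(b,w^T)^T$, let $T_u=u^TZ$, $h_u=\mathrm{sign}(T_u)$ and $\mathrm{err}(u)=\mathrm{err}(h_u)$, with $\mathrm{sign}(0)=1$. A procedure is *linear* if it returns some $h_{\hat u}$. In that case we set
$$\mathrm{DBI}=E\|\hat u-E\hat u\|^2=\tfrac12E\|\hat u-\hat u'\|^2.\tag{2}$$
Sun et al. (2017) use the average variance of the boundary's height in rotated coordinates. For standardized features and boundaries at bounded distance from the origin, the two definitions agree to first order, up to constant factors. Version (2) is always finite.

A large-margin classifier with convex loss $L$ returns $\hat u=\hat\theta/\|\hat\theta\|$, where $\hat\theta$ minimizes
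$$\frac1n\sum_{i=1}^nL(Y_i\theta^TZ_i)+\frac{\lambda_n}2\|w\|^2,\qquad\theta=(b,w^T)^T.\tag{3}$$

Throughout, $P_n$ denotes the sample average, and $c,C$ are positive constants that may change from line to line.

## 3 The Accuracy–Stability Frontier

In this section, we find the accuracy that must be given up for stability and the stability that is then attainable.

### 3.1 The Factor Two

Let $\mathcal H$ be a class of classifiers with finite VC dimension, and let $\mathrm{OPT}=\inf_{h\in\mathcal H}\mathrm{err}(h)$. We take $\mathcal H$ countable to avoid questions of measurability.

**Theorem 1** *Let $\mu$ be a nonatomic probability measure on $\mathbb R^d$.*

*(i) Suppose that $h_1,h_2\in\mathcal H$ satisfy $\mu(h_1\ne h_2)=2\varepsilon>0$. For every $n$ and every procedure, there is a distribution with $P_X=\mu$ and $\mathrm{OPT}\le\varepsilon$ under which*
$$\mathrm{GE}+\mathrm{CIS}\ge2\varepsilon.\tag{4}$$

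*(ii) There is a sequence of deterministic procedures such that, for every $B\ge1$, uniformly over all $P$ with $P_X\le B\mu$,*
$$\mathrm{GE}\le2\,\mathrm{OPT}+o(1),\qquad\mathrm{CIS}=o(1).$$

Thus two is the smallest $A$ for which $\mathrm{GE}\le A\cdot\mathrm{OPT}+o(1)$ and $\mathrm{CIS}=o(1)$ can hold together uniformly. Part (i) already applies to two fixed candidates: no way of selecting or combining them is uniformly stable and as accurate as the better one. This does not conflict with the consistency theorem of Sun et al. (2017), which fixes $P$ and concerns the DBI of the selected loss.

The assumption that $\mu$ has no atoms cannot simply be dropped. Suppose that $\mu$ is a point mass and that $\mathrm{GE}<1/2$ under both noiseless distributions. Then the intermediate value theorem gives a distribution with $H_P=0$, and hence $\mathrm{CIS}=1/2$.

Part (ii) uses the following construction.

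*Algorithm 1 (Dithered Vote)*

Input: the sample, a base procedure with values in $\mathcal H$, an integer $k$, and a fixed function $\tau:\mathbb R^d\to[-\alpha,\alpha]$.

- Step 1. Run the base procedure on $k$ disjoint blocks of equal size, obtaining $\hat h_1,\dots,\hat h_k$.
- Step 2. Return $\mathrm{sign}\{k^{-1}\sum_j\hat h_j(x)-\tau(x)\}$.

**Lemma 1** *Let $\mu$ be nonatomic, $k\ge1$, $\alpha\in(0,1/2]$ and $\zeta>0$. There is a function $\tau$, depending only on $(\mu,\mathcal H,k,\alpha,\zeta)$, such that whenever $P_X\le B\mu$, Algorithm 1 satisfies*
$$\mathrm{GE}\le\frac{2}{1-\alpha}E\,\mathrm{err}(\hat h_1),\qquad \mathrm{CIS}\le\frac{B}{\alpha\sqrt k}\int\sqrt{\mathrm{Var}\,\hat h_1(x)}\,d\mu(x)+B\zeta .$$

### 3.2 Optimal Rates for Linear Benchmarks

Let $d\ge2$, and let $\mathcal U$ be the set of unit vectors $(b,w^T)^T$ with $|b|\le\|w\|$. Let $\mathcal G(\varepsilon)$ consist of all distributions such that $X\sim N(0,I_d)$ and $\mathrm{err}(u^*)\le\varepsilon$ for some $u^*\in\mathcal U$. Nothing else is assumed about the labels. The best stability available at accuracy factor $A$ is
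$$I_n(A,\varepsilon)=\inf\Big\{\sup_{\mathcal G(\varepsilon)}\mathrm{CIS}\ :\ \text{procedures with }\sup_{\mathcal G(\varepsilon)}\mathrm{GE}\le A\varepsilon\Big\}.$$

**Theorem 2** *Let $A>1$ and $0<\varepsilon\le1/(4A)$. There are an absolute constant $c$ and a constant $C_A$, depending only on $A$, such that the following hold for $n\ge C_Ad/\varepsilon$.*

*(i) If $A<2$, then $(2-A)\varepsilon\le I_n(A,\varepsilon)\le2A\varepsilon$.*

*(ii) If $A>2$, then $c\sqrt{d\varepsilon/n}\le I_n(A,\varepsilon)\le C_A\sqrt{d\varepsilon/n}$.*

*(iii) Every linear procedure with $\sup_{\mathcal G(\varepsilon)}\mathrm{GE}\le1/4$ has $\sup_{\mathcal G(\varepsilon)}\mathrm{DBI}\ge c\,d\varepsilon/n$.*

*The lower bounds hold for every $n$.*

Below the factor two, more data cannot improve the order of the worst-case instability. Above it, the order is $\sqrt{d\varepsilon/n}$, with no logarithmic factor. Giving up still more accuracy does not improve this order, since the lower bound in (ii) holds even when an error of $1/4$ is allowed.

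### 3.3 Relationship with Other Stability Results

The closest work is on replicability (Impagliazzo et al., 2022), where the two runs share a random seed. Hopkins et al. (2025) average classifiers trained on disjoint blocks and compare the average with a shared random threshold. This gives error close to OPT together with small disagreement. Zhang (2026) studies the optimal sample complexity of the pointwise version. Chase et al. (2023) and Hopkins et al. (2025) use topological arguments to show that shared randomness is necessary in distribution-free learning.

Algorithm 1 borrows the thresholded average, and the proof of Theorem 1(i) follows their topological approach. The new conclusion is that, for nonatomic features, the seed can be removed at a cost of exactly two. Using a nonatomic variable in place of randomization goes back to Dvoretzky et al. (1951); see Cotter et al. (2019) for classifiers. The fact that a majority vote at most doubles the average error is also classical (Langford and Shawe-Taylor, 2002).

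Rates of the form $\sqrt{d\varepsilon/n}$ are known for estimating the direction in logistic and probit models with Bayes error of order $\varepsilon$ (Hsu and Mazumdar, 2024; Kuchelmeister and van de Geer, 2024; Chardon et al., 2024). Theorem 2 shows that this rate governs instability when there is no model and the best boundary need not be unique. Estimation lower bounds do not directly give our lower bound, because a stable procedure may be biased.

Sun et al. (2016) obtain CIS rates under smoothness and margin conditions on the class probabilities. Chakraborty et al. (2026) study minimax estimation under algorithmic stability constraints.

## 4 An Optimally Stable Linear Classifier

The procedure behind Theorem 2(ii) is nonlinear, uses $\varepsilon$ and $P_X$, and searches an exponentially large set. We now remove these four drawbacks, at the cost of a larger constant factor in the error.

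Let $u^*$ be a unit vector, let $K\ge4$, and let $\mathcal C$ be the set of unit vectors within distance $1/K$ of $u^*$. We require the following conditions on the features.

(A1) $P(|v^TZ|>t)\le Ke^{-t/K}$ for all unit $v$ and $t>0$.

(A2) $E[(1+|v^TZ|^3)1\{|T_u|\le t\}]\le Kt$ for all $u\in\mathcal C$, unit $v$ and $t>0$.

(A3) $E[(v^TZ)^21\{|T_u|\le t\}]\ge t/K$ for all $u\in\mathcal C$, unit $v\perp u$ and $0<t\le1/K$.

Assumption (A1) controls the tails. Assumptions (A2) and (A3) say that a thin slab around a boundary has mass proportional to its width and is spread out along the boundary. Similar conditions appear in Diakonikolas et al. (2020) and Chardon et al. (2024).

**Proposition 1** *Let $X$ be log-concave on $\mathbb R^d$, $d\ge2$, with mean zero and identity covariance. If $h_{u^*}$ takes each value with probability at least $\pi_0>0$, then (A1)–(A3) hold with $K$ depending only on $\pi_0$.*

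The algorithm has two constants $\eta,\delta\in(0,1)$, which depend only on $K$. Put $\Delta_n=d(\log n)^2/n$.

### 4.1 Stage 1: Initial Fit via SVM

Let $\tilde\theta$ minimize $P_n(1-Y\theta^TZ)_+$ over $\|\theta\|\le1/\delta$, and set $\tilde u=\tilde\theta/\|\tilde\theta\|$. This stage only has to reach a fixed neighborhood of $u^*$. Its variability is damped out in the next stage.

### 4.2 Stage 2: Refinement via a Truncated Loss

Let $\omega(t)=(1-|t|)_+$ and $\rho(t)=1-(1-t_+)_+^2$. For a scale $\sigma>0$, define
$$a_{u,\sigma}=\tfrac12\,\omega(T_u/\sigma)(Y-h_u),\qquad s_{u,\sigma}=\rho(-YT_u/\sigma).\tag{5}$$
The loss $s_{u,\sigma}$ is zero at correctly classified points. It equals one at misclassified points with $|T_u|\ge\sigma$. Its gradient in $u$ is $-(2/\sigma)a_{u,\sigma}Z$.

The loss has a kink at the boundary. Points of either label contribute the same curvature there, so the labels cannot remove it. Truncation confines the gradient to a slab of width $\sigma$, which makes the variance of the sample gradient $O(d\sigma/n)$. We therefore want $\sigma$ to be a large constant multiple of the unknown best error, and we need to estimate it stably.

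### 4.3 Summary of the Algorithm

*Algorithm 2 (Two-Stage Stable Classifier)*

Input: the sample $\mathcal D_n$ and the constants $\eta,\delta$.

- Step 1. Compute $\tilde u$ and set $(u,\sigma)=(\tilde u,1)$.
- Step 2. Repeat $\lceil2\delta^{-1}\log n\rceil$ times the simultaneous update
$$u\leftarrow\frac{u+\eta P_n(a_{u,\sigma}Z)}{\|u+\eta P_n(a_{u,\sigma}Z)\|},\qquad\sigma\leftarrow\min\{1,\ (1-\delta)\sigma+P_ns_{u,\sigma}+\delta^{-3}\Delta_n\}.$$
- Step 3. Return $\hat u=u$.

If a vector to be normalized is zero, a fixed unit vector is used. The cost is one convex program and $O(nd\log n)$ further operations.

**Theorem 3** *There are constants $\eta,\delta,\varepsilon_0,C$, depending only on $K$, with the following property. If (A1)–(A3) hold and $\mathrm{err}(u^*)\le\varepsilon\le\varepsilon_0$, then for all $n\ge2$ Algorithm 2 satisfies*
$$\mathrm{GE}\le C(\varepsilon+\Delta_n),\qquad\mathrm{CIS}\le C\Big(\sqrt{\frac{d\varepsilon}n}+\Delta_n\Big),\qquad\mathrm{DBI}\le C\Big(\frac{d\varepsilon}n+\Delta_n^2\Big).$$

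By Theorem 2, both instability bounds have the optimal order, simultaneously for all $\varepsilon$ between $d(\log n)^4/n$ and $\varepsilon_0$.

The ingredients of the algorithm have precedents. Truncated losses were used by Wu and Liu (2007), localization to a slab by Awasthi et al. (2017) and Diakonikolas et al. (2020), and a convex fit followed by perceptron steps by Ji et al. (2022). The joint choice of boundary and scale resembles S-estimation (Rousseeuw and Yohai, 1984). Constant-factor accuracy was already known to be attainable. The contribution of Theorem 3 is the two instability bounds.

## 5 Comparison with Large-Margin Classifier Selection

Let $Q_\varepsilon\in\mathcal G(\varepsilon)$ be the distribution under which $Y$ equals $\mathrm{sign}(X_1)$, flipped independently with probability $\varepsilon$. It is a Gaussian version of the first simulation design in Sun et al. (2017). For a loss $L$, let $-\psi$ be its right derivative, and assume the following.

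(L) $L$ is convex and differentiable at $0$, with $\psi(0)>0$. Moreover, $|L(t)|\le Ce^{C|t|}$ for all $t$, and $\psi(t)\le C/t^2$ for $t\ge1$.

This holds for the squared, exponential, logistic and hinge losses. It also holds for the large-margin unified machine losses of Liu et al. (2011) in the form used by Sun et al. (2017).

**Theorem 4** *Fix finitely many losses satisfying (L), and fit each by (3) with $\lambda_n=o(n^{-1/2})$. For every data-dependent rule that selects one of these fits, under $Q_\varepsilon$ with $0<\varepsilon\le1/4$,*
$$\liminf_{n\to\infty}n\,\mathrm{DBI}\ge c\,d\sqrt{\frac{\varepsilon}{\log(1/\varepsilon)}},$$
*where $c$ depends only on the losses. The logarithm can be removed if every loss satisfies $\int_0^\infty t\psi(t)_+dt<\infty$, as the squared, exponential, logistic and hinge losses do.*

Under the same distribution, with $\varepsilon\le\varepsilon_0$, Algorithm 2 has $\limsup_n n\,\mathrm{DBI}\le Cd\varepsilon$. Its advantage is therefore unbounded as the noise level decreases.

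## 6 Discussion

Asking first for minimal error and then for stability cannot succeed uniformly over the label distribution. A factor of two in error is the exact price of vanishing instability. For linear benchmarks with Gaussian features, any larger factor gives the optimal rate, and a constant factor suffices for an efficient linear procedure.

We have not determined the rate at $A=2$, or the smallest factor attainable by procedures that must return a linear classifier. The constants in Theorem 3 are not optimized, and we have not studied the algorithm numerically.

## Appendix: Technical Details

### A.1. Proofs of Theorem 1 and Lemma 1

**Proof of Theorem 1(i).** Let $F=\{h_1\ne h_2\}$ and $\mathcal K=\{f\in L^2(F,\mu):|f|\le1\}$. Extend each $f\in\mathcal K$ by $h_1$ outside $F$. Let $P_f$ have marginal $\mu$ and $E(Y\mid X)=f(X)$. Under $P_f$ we have $\mathrm{err}(h_1)+\mathrm{err}(h_2)=2\varepsilon$, so $\mathrm{OPT}\le\varepsilon$.

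Define $\Gamma:\mathcal K\to\mathcal K$ by $\Gamma f=-H_{P_f}|_F$. If $g\in[-1,1]$ denotes the expected prediction given the sample, then
$$H_{P_f}(x)=\sum_{y\in\{-1,1\}^n}\int g(x;x_1,y_1,\dots,x_n,y_n)\prod_{i=1}^n\frac{1+y_if(x_i)}2\,d\mu^n .$$
Suppose that $f_j\to f$ weakly. The products in the integral are bounded and converge against all product test functions, so they converge weakly in $L^2(\mu^n)$. Hence $\Gamma f_j\to\Gamma f$ pointwise, and in $L^2$ by bounded convergence.

The set $\mathcal K$ is closed, convex and weakly sequentially compact. Thus $\Gamma$ is norm continuous with compact range, and Schauder's theorem gives $f$ with $\Gamma f=f$. For this $f$ and $H=H_{P_f}$, (1) gives
$$\mathrm{GE}\ge\tfrac12\int_F(1+H^2)\,d\mu,\qquad\mathrm{CIS}\ge\tfrac12\int_F(1-H^2)\,d\mu .$$
Adding the two bounds proves (4). ∎

**Proof of Lemma 1.** Let $G=k^{-1}\sum_j\hat h_j$. A mistake implies $YG\le\alpha$, so its indicator is at most $(1-YG)/(1-\alpha)$. Taking expectations proves the first bound.

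A VC class is totally bounded for the distance $\mu(h\ne h')$ (Dudley, 1978). Take a finite $\zeta'$-net, where $(2k+2/\alpha)\zeta'\le\zeta$. Partition $\mathbb R^d$ into finitely many cells on which all members of the net are constant. Since $\mu$ is nonatomic, we can choose $\tau$ to be uniformly distributed on $[-\alpha,\alpha]$ within every cell of positive measure.

Let $G'$ be the average from a second run. Replace each classifier in $G$ and $G'$ by a nearest member of the net, obtaining $G_0$ and $G_0'$. These are constant on cells, so
$$\mu\{\mathrm{sign}(G_0-\tau)\ne\mathrm{sign}(G_0'-\tau)\}\le\frac1{2\alpha}\int|G_0-G_0'|\,d\mu\le\frac1{2\alpha}\int|G-G'|\,d\mu+\frac{2\zeta'}\alpha .$$
Also, $(G,G')=(G_0,G_0')$ outside a set of measure at most $2k\zeta'$. The second bound now follows from $P_X\le B\mu$ and $E|G(x)-G'(x)|\le\{2\,\mathrm{Var}\,\hat h_1(x)/k\}^{1/2}$. ∎

**Proof of Theorem 1(ii).** For large $n$, use $k=\lfloor\sqrt n\rfloor$ blocks of size $k$, with $\alpha=k^{-1/4}$ and $\zeta=1/n$. Take empirical risk minimization as the base procedure. By the Vapnik–Chervonenkis theorem, $E\,\mathrm{err}(\hat h_1)\le\mathrm{OPT}+o(1)$ uniformly in $P$. Lemma 1 gives $\mathrm{GE}\le2\,\mathrm{OPT}+o(1)$ and $\mathrm{CIS}\le B(k^{-1/4}+n^{-1})$. ∎

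### A.2. Proof of Proposition 1

Constants here depend only on $\pi_0$. We use two standard facts about isotropic log-concave laws. Every two-dimensional marginal has a log-concave density $f(x)\le Ce^{-c\|x\|}$ (Klivans et al., 2009). Every one-dimensional marginal with distribution function $F$ has density at least $c\min(F,1-F)$ (Bobkov, 1999). The first fact gives (A1).

Chebyshev's inequality gives $|b^*|\le\pi_0^{-1/2}\|w^*\|$. Hence, for $u$ near $u^*$, we have $\|w\|\ge c$, and $t_0=-b/\|w\|$ is bounded. Choose orthonormal coordinates in which
$$T_u=\|w\|(X_1-t_0),\qquad v^TZ=v_0+v_1X_1+v_2X_2.$$
Integrating the bound on $f$ over the slab gives (A2).

With $r=\|u-u^*\|$, we have
$$P(h_u\ne h_{u^*})\le P(|T_{u^*}|\le\sqrt r)+P(|T_u-T_{u^*}|>\sqrt r)\le C\sqrt r.$$
So, when $r$ and $|x_1-t_0|$ are small, both sides of $x_1$ have probability at least $\pi_0/4$. The second fact then gives $\int f(x_1,x_2)dx_2\ge c$. By the upper bound on $f$ and log-concavity, $f(x_1,\cdot)\ge c$ on an interval of length $c$ inside $[-C,C]$. Therefore
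$$\int(v_0+v_1x_1+v_2x_2)^2f(x_1,x_2)\,dx_2\ge c\{(v_0+v_1x_1)^2+v_2^2\}.$$
If $v\perp u$, then $v_1=t_0v_0$. The expression in braces is then at least $1$ at $x_1=t_0$, and at least $1/4$ for $|x_1-t_0|\le1/2$. Integrating over $|x_1-t_0|\le t$ proves (A3). ∎

### A.3. Two Auxiliary Lemmas

In this section (A1)–(A3) hold, and constants depend only on $K$. Write $M(u)=E[h_uZ]$ and $T_*=T_{u^*}$.

**Lemma 2**

*(a) For $u,u'\in\mathcal C$ and unit $v$,*
$$E[(1+(v^TZ)^2)1\{h_u\ne h_{u'}\}]\le C\|u-u'\|.$$
*If $\|u'-u^*\|\le1/(2K)$, this holds for every unit $u$.*

*(b) For $u,u'\in\mathcal C$, $\ (u-u')^T\{M(u)-M(u')\}\ge c\|u-u'\|^2$.*

*(c) For every unit $u$, with $r=\|u-u^*\|$,*
$$P\{T_uT_*<0,\ |T_u|\ge cr\}\ge cr.$$

**Proof.** Let $p=\|u-u'\|\le1/2$, $e=(u-u')/p$ and $u_s=u'+s(u-u')$ for $s\in[0,1]$. Then $1/2\le\|u_s\|\le1$ and $\bar u_s=u_s/\|u_s\|\in\mathcal C$. For $g_t(x)=\max\{-1,\min(1,x/t)\}$,
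$$g_t(T_u)-g_t(T_{u'})=\frac pt\,e^TZ\int_0^11\{|u_s^TZ|\le t\}\,ds.\tag{A.1}$$

For (a), use (A.1), the inequality $|e^TZ|(1+(v^TZ)^2)\le2+|e^TZ|^3+|v^TZ|^3$, and (A2). Then let $t\to0$. If $u\notin\mathcal C$ and $\|u'-u^*\|\le1/(2K)$, then $\|u-u'\|\ge1/(2K)$, and (A1) suffices.

For (b), note that $|e^T\bar u_s|\le1/2$. So there is a unit $v\perp\bar u_s$ such that $(e^TZ)^2\ge\frac38(v^TZ)^2-t^2$ on $\{|\bar u_s^TZ|\le t\}$. Multiply (A.1) by $p\,e^TZ$ and take expectations. By (A2) and (A3), the result is at least $p^2\{3/(8K)-Kt^2\}$ for small $t$. Let $t\to0$.

For (c), let $r>0$ and $r'=\min(r,1/K)\ge r/(2K)$. Take $u'$ on a shortest arc from $u^*$ to $u$ with $\|u'-u^*\|=r'$. By (b), the Cauchy–Schwarz inequality and (a),
$$cr'^2\le2E[|T_{u'}-T_*|1\{T_{u'}T_*<0\}]\le Cr'^{3/2}P(T_{u'}T_*<0)^{1/2}.$$
Thus $P(T_{u'}T_*<0)\ge cr$. By (A2), at least half of this event has $\min(|T_{u'}|,|T_*|)\ge c'r$, for a small constant $c'$. Finally, $u=k_1u'-k_2u^*$ with $k_1,k_2\ge0$ and $k_1+k_2\ge1$. On that half of the event, $T_uT_*<0$ and $|T_u|\ge c'r$. ∎

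Call a function $f(z,y)$ with values in $[-1,1]$ *simple* if, for each $y$ and $t$, the set $\{z:f(z,y)>t\}$ or its complement has the form $\{z:u^Tz\in I\}$ with $I$ an interval. The functions in (5) and the zero function are simple.

**Lemma 3** *For $n\ge2$, there is an event $\Omega$ of probability at least $1-2n^{-2}$ on which, for all simple $f,g$, all unit $v$ and all $\gamma\in(0,1]$,*
$$\big|(P_n-P)[(f-g)v^TZ]\big|\le\gamma E\big[|f-g||v^TZ|\big]+C\Delta_n/\gamma .$$
*This includes the case $v^TZ\equiv1$.*

**Proof.** Let $W=v^TZ$ and $R=2K\log n$, and let $W_R$ be $W$ clipped to $[-R,R]$. Then
$$(f-g)W_R=\int_{-1}^1\!\int_0^R\big(1\{f>t\ge g\}-1\{g>t\ge f\}\big)\big(1\{W>r\}-1\{W<-r\}\big)\,dr\,dt .$$
The four sets obtained by expanding the product are Boolean combinations of a bounded number of halfspaces. The class of all such sets has log shatter coefficient at most $Cd\log n$ on $2n$ points.

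Apply the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-n^{-2}$, every such set $F$ satisfies
$$|P_nF-PF|\le\sqrt{\ell\,PF}+\ell\le\gamma PF+2\ell/\gamma,\qquad \ell=Cd(\log n)/n.$$
Integration proves the claim with $W_R$ in place of $W$.

The remainder is at most $2(P_n+P)(|W|-R)_+$, and $E(|W|-R)_+\le C/n$ by (A1). The map $v\mapsto P_n(|v^TZ|-R)_+$ is convex, and the unit ball lies in the convex hull of at most $5^{d+1}$ vectors of norm $2$. For each of these vectors, (A1) gives
$$E\exp\{(|v^TZ|-R)_+/(4K)\}\le1+K/n.$$
By Markov's inequality and a union bound, $\sup_{\|v\|\le1}P_n(|v^TZ|-R)_+\le C(d+\log n)/n$ with probability at least $1-n^{-2}$. ∎

### A.4. Proof of Theorem 2

By Proposition 1, Lemma 2 applies at every $u^*\in\mathcal U$ with absolute constants. Let $\mu=N(0,I_d)$.

**Upper bounds.** Fix $\alpha\in(0,1/2]$. Let $\mathcal N$ be a maximal $c\alpha\varepsilon$-separated subset of $\mathcal U$. By Lemma 2(a), some $u_1\in\mathcal N$ has $\mathrm{err}(u_1)\le(1+\alpha)\varepsilon$. Let $\hat u$ minimize the empirical error over $\mathcal N$ on $m$ observations. For $j\ge1$, define
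$$\mathcal N_j=\{u\in\mathcal N:\ j\alpha\varepsilon\le\mathrm{err}(u)-(1+\alpha)\varepsilon<(j+1)\alpha\varepsilon\}.$$

For $u\in\mathcal N_j$ we have $P(h_u\ne h_{u^*})\le4j\varepsilon$, so $\|u-u^*\|\le Cj\varepsilon$ by Lemma 2(c). A volume comparison gives $|\mathcal N_j|\le(Cj/\alpha)^{d+1}$. The difference between the losses of $u$ and $u_1$ has mean at least $j\alpha\varepsilon$ and second moment at most $4j\varepsilon$. By Bernstein's inequality,
$$P(\hat u\in\mathcal N_j)\le(Cj/\alpha)^{d+1}\exp(-mj\alpha^2\varepsilon/9)\le e^{-j}$$
for $m=\lceil C_\alpha d/\varepsilon\rceil$. Net points outside all the $\mathcal N_j$ have error below $(1+2\alpha)\varepsilon$, and so lie within $C\varepsilon$ of $u^*$. Consequently
$$E\,\mathrm{err}(\hat u)\le(1+3\alpha)\varepsilon,\qquad E\|\hat u-u^*\|^3\le C\varepsilon^3.\tag{A.2}$$
Taking $3\alpha\le A-1$ and using $\mathrm{CIS}\le2\,\mathrm{GE}$ proves the upper bound in (i).

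Let $V(x)=P\{h_{\hat u}(x)\ne h_{u^*}(x)\}$, so that $\mathrm{Var}\,h_{\hat u}(x)\le4V(x)$. Where the two classifiers disagree, $|T_*|\le|(\hat u-u^*)^TZ|$. Lemma 2(a) and (A.2) therefore give
$$\int V\,(1+T_*^2/\varepsilon^2)\,d\mu\le CE\big[\|\hat u-u^*\|+\|\hat u-u^*\|^3/\varepsilon^2\big]\le C\varepsilon .$$
Since $T_*$ has a bounded density, $\int(1+T_*^2/\varepsilon^2)^{-1}d\mu\le C\varepsilon$. The Cauchy–Schwarz inequality yields $\int\sqrt V\,d\mu\le C\varepsilon$.

Apply Lemma 1 to this base procedure, with $k=\lfloor n/m\rfloor$ and $\zeta=\sqrt{d\varepsilon/n}$. We obtain
$$\mathrm{GE}\le\frac{2(1+3\alpha)}{1-\alpha}\,\varepsilon,\qquad\mathrm{CIS}\le\frac{C\varepsilon}{\alpha\sqrt k}+\zeta\le C_\alpha\sqrt{\frac{d\varepsilon}n}.$$
For $A>2$, a small enough $\alpha$ gives the upper bound in (ii).

**Lower bound in (i).** Apply Theorem 1(i) to the two classifiers $\mathrm{sign}(x_1\pm t)$, where $P(|X_1|<t)=2\varepsilon$. Since $2\varepsilon\le1/2$, we have $t<1$, so both correspond to points of $\mathcal U$.

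**Lower bound in (ii).** Let $\Lambda(t)=1/(1+e^{-t})$. For a unit $w\in\mathbb R^d$, let $P_w$ have marginal $\mu$ and $P_w(Y=1\mid X)=\Lambda(w^TX/\varepsilon)$. The error of $\mathrm{sign}(w^Tx)$ is at most $Ee^{-|w^TX|/\varepsilon}\le\varepsilon$, so $P_w\in\mathcal G(\varepsilon)$.

Along any unit-speed great circle, the Fisher information of one observation is $\varepsilon^{-2}E\Lambda'(w^TX/\varepsilon)\le1/\varepsilon$. Fix $x\ne0$ and write $H(w)=H_{P_w}(x)$. The prediction at $x$ has variance $1-H^2$. By the Cramér–Rao inequality, the derivative of $H$ along the circle satisfies $|\dot H|\le\sqrt{n/\varepsilon}\,\sqrt{1-H^2}$.

Put $\Psi(t)=\int_0^t\sqrt{1-s^2}\,ds$. With $\beta$ denoting arc length, and for $s,t\in[-1,1]$,
$$\Big|\frac{d}{d\beta}\Psi(H)\Big|\le\sqrt{n/\varepsilon}\,(1-H^2),\qquad|\Psi(s)-\Psi(t)|\ge c|s-t|^{3/2}.\tag{A.3}$$

Now draw $w$ uniformly, and write
$$w=w(\beta,z)=\frac{x}{\|x\|}\sin\beta+z\cos\beta .$$
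Here $z$ is a uniform unit vector orthogonal to $x$. The angle $\beta$ is independent of $z$, with density $f\propto\cos^{d-2}\beta$ on $(-\pi/2,\pi/2)$. We have $f(0)\ge c\sqrt d$. Log-concavity gives $f(t+s)f(0)\le f(t)f(s)$ for $s,t\ge0$, and hence $P(|\beta|>|t|)\le f(t)/f(0)$.

Let $w'=w(-\beta,z)$. Integrating (A.3) from $w'$ to $w$ gives
$$\begin{aligned}cE_w|H(w)-H(w')|^{3/2}&\le\sqrt{\frac n\varepsilon}\int P(|\beta|>|t|)\,E_z\big[1-H(w(t,z))^2\big]\,dt\\&\le C\sqrt{\frac n{d\varepsilon}}\;E_w[1-H(w)^2].\end{aligned}\tag{A.4}$$

By (1), the requirement $\mathrm{GE}\le1/4$ means that $E_x[H(w)\tanh\{w^Tx/(2\varepsilon)\}]\ge1/2$ for every $w$, where $x\sim\mu$. The reflection $w\mapsto w'$ preserves the uniform law and reverses the sign of $w^Tx$. Hence $E_xE_w|H(w)-H(w')|\ge1$. Average (A.4) over $x$, and apply Jensen's inequality and (1). This gives $E_w\,\mathrm{CIS}\ge c\sqrt{d\varepsilon/n}$.

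**Proof of (iii).** By the last bound, it suffices to show that $\mathrm{CIS}\le C\sqrt{\mathrm{DBI}}$ under each $P_w$. Let $g(u)=E\|\hat u-u\|^2$. By Markov's inequality, $\mathrm{err}(\hat u')>2/5$ has probability at most $5/8$, and $g(\hat u')>8\,\mathrm{DBI}$ has probability at most $1/4$. So some unit $u_2$ has $\mathrm{err}(u_2)\le2/5$ and $g(u_2)\le8\,\mathrm{DBI}$.

Since $P_w(Y=1)=1/2$, the classifier $h_{u_2}$ takes each value with probability at least $1/10$. Proposition 1 and Lemma 2(a), applied at $u_2$, give $\mathrm{CIS}\le CE\|\hat u-u_2\|\le C\sqrt{\mathrm{DBI}}$. ∎

### A.5. Proof of Theorem 3

Here $c,C$ depend only on $K$, while $C_\delta$ may also depend on $\delta$. We choose $\eta$ first, then $\delta$ sufficiently small, and finally $\varepsilon_0$ sufficiently small. We may assume $\Delta_n\le\varepsilon_0$, since otherwise the conclusions are trivial. Write
$$D(u,\sigma)=E[a_{u,\sigma}Z],\qquad S(u,\sigma)=Es_{u,\sigma},\qquad\|f\|_*=\sup_{\|v\|=1}E\big[|f||v^TZ|\big].$$

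**Step 1: the population target.** The function $F(\sigma)=\min_{\|u\|=1}S(u,\sigma)$ is continuous, nonincreasing and at most $\varepsilon$. So there is a unique $\sigma_0>0$ with $F(\sigma_0)+\delta^{-3}\Delta_n=\delta\sigma_0$. It satisfies
$$\delta^{-4}\Delta_n\le\sigma_0\le\varepsilon/\delta+\delta^{-4}\Delta_n\le1.\tag{A.5}$$
Let $u_0$ attain $F(\sigma_0)$, and put $T_0=T_{u_0}$ and $r=\|u_0-u^*\|$.

Since $\rho(t)\ge\min(t,1)$ for $t\ge0$, Lemma 2(c) gives $\varepsilon\ge S(u_0,\sigma_0)\ge cr(cr-\varepsilon)$. Hence $r\le C\sqrt\varepsilon\le\sqrt\delta/2$. By (A2) and Markov's inequality,
$$\mathrm{err}(u_0)\le P(|T_0|\le\sqrt\delta\sigma_0)+S(u_0,\sigma_0)/\sqrt\delta\le C\sqrt\delta\,\sigma_0.\tag{A.6}$$

Concavity of $\rho$ on $[0,\infty)$ gives $\rho(2t)\le2\rho(t)$ and $t\rho'(t)\le\rho(t)$. Therefore, for $t\ge\sigma_0/2$,
$$S(u_0,t)\le2\delta\sigma_0\le4\delta t,\qquad-4\delta\le\partial_tS(u_0,t)\le0.\tag{A.7}$$

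On $\mathcal C$ we have $\nabla_uS=-(2/\sigma)D$, because $P(T_u=0)=0$. Optimality of $u_0$ on the sphere thus gives $D(u_0,\sigma_0)=-\lambda u_0$, where
$$0\le\lambda=E\big[\omega(T_0/\sigma_0)|T_0|1\{YT_0<0\}\big]\le\sigma_0S(u_0,\sigma_0)\le\delta\sigma_0.$$

**Step 2: the population update.** Define
$$\mathcal R=\{(u,\sigma):\ \|u\|=1,\ \sigma_0/2\le\sigma\le1,\ \|u-u_0\|\le\sqrt\delta\,\sigma\}.$$
For $(u,\sigma)\in\mathcal R$, put $p=\|u-u_0\|$ and $q=|\sigma-\sigma_0|$. Then $u\in\mathcal C$ and $q\le\sigma$. We have
$$a_{u,\sigma}-a_{u_0,\sigma_0}=-\tfrac12(h_u-h_{u_0})+r_1+r_2+r_3,$$
where
$$\begin{aligned}r_1&=\tfrac12\{1-\omega(T_u/\sigma)\}(h_u-h_{u_0}),\\ r_2&=\tfrac12\{\omega(T_u/\sigma)-\omega(T_0/\sigma)\}(Y-h_{u_0}),\\ r_3&=\tfrac12\{\omega(T_0/\sigma)-\omega(T_0/\sigma_0)\}(Y-h_{u_0}).\end{aligned}$$

The first remainder satisfies $|r_1|\le\sigma^{-1}|T_u-T_0|1\{h_u\ne h_{u_0}\}$. Lemma 2(a) gives $\|r_1\|_*\le Cp^2/\sigma\le C\sqrt\delta\,p$.

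The second satisfies
$$|r_2|\le\sigma^{-1}|T_u-T_0|\,\big(1\{|T_u|\le\sigma\}+1\{|T_0|\le\sigma\}\big)\,1\{Y\ne h_{u_0}\}.$$
Hölder's inequality, (A2) and (A.6) give
$$\|r_2\|_*\le C(p/\sigma)\,\sigma^{2/3}(\sqrt\delta\sigma_0)^{1/3}\le C\delta^{1/6}p.$$

The third satisfies $|r_3|\le\big|\int_{\sigma_0}^\sigma t^{-1}s_{u_0,t}1\{|T_0|\le t\}\,dt\big|$. By Hölder's inequality, (A2) and (A.7), the integrand has $\|\cdot\|_*$ at most $t^{-1}(4\delta t)^{2/3}(Kt)^{1/3}$. So $\|r_3\|_*\le C\delta^{2/3}q$.

Combining the three bounds,
$$\big\|D(u,\sigma)+\lambda u_0+\tfrac12\{M(u)-M(u_0)\}\big\|\le C\delta^{1/6}p+C\delta^{2/3}q.\tag{A.8}$$
Lemma 2(a) gives $\|M(u)-M(u_0)\|\le Cp$, so $\|D(u,\sigma)\|\le C\sqrt\delta\,\sigma$ throughout $\mathcal R$. Integrating $\nabla_uS$ along the arc from $u_0$ to $u$ gives
$$|S(u,\sigma)-S(u_0,\sigma)|\le C\sqrt\delta\,p.\tag{A.9}$$

We also have
$$\|a_{u,\sigma}-a_{u_0,\sigma_0}\|_*+E|s_{u,\sigma}-s_{u_0,\sigma_0}|\le C(p+q).\tag{A.10}$$
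For the first term, use the decomposition above. For the second, the derivatives of $s_{u,t}$ in a unit direction $e$ and in $t$ are bounded by $2t^{-1}(1+|e^TZ|)1\{|T_u|\le t\}$. This has expectation at most $C$ by (A2).

**Step 3: sampling error.** Define
$$\xi(u,\sigma)=\|(P_n-P)(a_{u,\sigma}Z)\|+|(P_n-P)s_{u,\sigma}|,\qquad N=\xi(u_0,\sigma_0).$$
Since $|a_{u_0,\sigma_0}|\le1\{|T_0|\le\sigma_0\}$ and $S(u_0,\sigma_0)\le\sigma_0$, (A2) gives
$$EN^2\le Cd\sigma_0/n.\tag{A.11}$$

From now until the last step, we work on the event $\Omega$ of Lemma 3. Taking $\gamma=\delta^2$ and using (A.5) gives $N\le C\delta^2\sigma_0$. With (A.10), we obtain on $\mathcal R$
$$\xi(u,\sigma)\le N+C\delta^2(p+q)+C\delta^{-2}\Delta_n\le C\delta^2\sigma.\tag{A.12}$$

**Step 4: contraction.** Let $(u^+,\sigma^+)$ be the update of $(u,\sigma)\in\mathcal R$, with distances $p^+,q^+$ from $(u_0,\sigma_0)$. By Lemma 2(a) and (b), we can fix $\eta$ and $c_0\in(0,1/2)$, depending only on $K$, so that
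$$\big\|u-u_0-\tfrac\eta2\{M(u)-M(u_0)\}\big\|\le(1-c\eta+C\eta^2)^{1/2}p\le(1-2c_0)p.$$
By (A.8), $u+\eta P_n(a_{u,\sigma}Z)=(1-\eta\lambda)u_0+z$, where
$$\|z\|\le(1-2c_0+C\delta^{1/6})p+C\delta^{2/3}q+\xi\le C\sqrt\delta .$$
For nonzero vectors, $\big\|x/\|x\|-y/\|y\|\big\|\le\|x-y\|/\sqrt{\|x\|\|y\|}$. Hence $p^+\le(1+C\sqrt\delta)\|z\|$, and
$$p^+\le(1-c_0)p+C\delta^{2/3}q+2\xi.\tag{A.13}$$

By (A.7), the map $t\mapsto(1-\delta)t+S(u_0,t)+\delta^{-3}\Delta_n$ has slope in $[1-5\delta,1-\delta]$ on $[\sigma_0/2,1]$. It fixes $\sigma_0$, and clipping at $1$ does not increase the distance from $\sigma_0$. With (A.9), this gives
$$q^+\le(1-\delta)q+C\sqrt\delta\,p+\xi.\tag{A.14}$$

We next check that the update stays in $\mathcal R$. Since $\sigma^+\ge(1-\delta)\sigma$, (A.12) and (A.13) give
$$p^+\le\{(1-c_0)\sqrt\delta+C\delta^{2/3}\}\sigma\le\sqrt\delta\,\sigma^+.$$
If $\sigma\ge\sigma_0$, then $\sigma^+\ge(1-\delta)\sigma\ge\sigma_0/2$. If $\sigma<\sigma_0$, then
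$$P_ns_{u,\sigma}+\delta^{-3}\Delta_n\ge F(\sigma_0)+\delta^{-3}\Delta_n-\xi\ge\delta\sigma_0/2,$$
so again $\sigma^+\ge\sigma_0/2$.

Now let $V=q+\delta^{2/5}p$. By (A.12)–(A.14),
$$\begin{aligned}V^+&\le(1-\delta+C\delta^{16/15})q+(1-c_0+C\delta^{1/10})\delta^{2/5}p+3\xi\\&\le(1-\delta/2)V+3N+C\delta^{-2}\Delta_n.\end{aligned}\tag{A.15}$$

**Step 5: initialization and conclusion.** The hinge loss at $u^*/\delta$ is at most
$$1\{YT_*<\delta\}+\delta^{-1}|T_*|1\{YT_*<0\}.$$
The two terms have expectations at most $\varepsilon+K\delta$ and $C\sqrt\varepsilon/\delta$. Apply Lemma 3 with $\gamma=1$ to the simple functions $1\{YT_*<\delta\}$ and $Y1\{YT_*<0\}$. It shows that the minimal empirical hinge risk is at most $C\delta+C(\sqrt\varepsilon+\Delta_n)/\delta\le C\delta$.

In particular, $\tilde\theta\ne0$ and $P_n(YT_{\tilde u}\le0)\le C\delta$. Lemma 3 with $\gamma=1/2$ gives $\mathrm{err}(\tilde u)\le C\delta$. Lemma 2(c) then gives $\|\tilde u-u^*\|\le C\delta\le\sqrt\delta/2$. Hence $(\tilde u,1)\in\mathcal R$, and initially $V\le2$.

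Iterating (A.15) gives $\|\hat u-u_0\|\le C_\delta(n^{-1}+N+\Delta_n)$ on $\Omega$. Outside $\Omega$ the distance is at most $2$. By (A.5) and (A.11),
$$E\|\hat u-u_0\|^2\le C_\delta(d\varepsilon/n+\Delta_n^2).$$
Since $u_0$ is nonrandom, this bounds the DBI. Lemma 2(a) gives
$$\mathrm{CIS}\le CE\|\hat u-u_0\|,\qquad\mathrm{GE}\le\mathrm{err}(u_0)+CE\|\hat u-u_0\|.$$
The remaining claims follow from (A.5), (A.6) and $\sqrt{d\varepsilon/n}\le\varepsilon+d/n$. ∎

### A.6. Proof of Theorem 4

Fix one loss. Let $U=YX_1$ and $W=Y(1,X_2,\dots,X_d)^T$. These are independent, with $EW=0$ and $EWW^T=I_d$. Let $\phi$ be the standard normal density. The density $f$ of $U$ is $2(1-\varepsilon)\phi$ on $(0,\infty)$ and $2\varepsilon\phi$ on $(-\infty,0)$. Its jump at zero is $\nu=2(1-2\varepsilon)\phi(0)$. With $k=w_1$ and $\beta=(b,w_2,\dots,w_d)^T$, the risk is $EL(kU+\beta^TW)$.

**The population scale.** For $k>0$ and $G\sim N(0,1)$,
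$$E[\psi(kU)U]\le E[\psi(k|G|)_+|G|]-\varepsilon\psi(0)E|G|\le Ck^{-2}\log(2+k)-c\varepsilon .$$
The left side is continuous in $k$ and positive near zero. It therefore has a root $\kappa>0$, and this root satisfies
$$1/\kappa\ge c\sqrt{\varepsilon/\log(1/\varepsilon)}.\tag{A.16}$$
If $\int_0^\infty t\psi(t)_+dt<\infty$, the logarithms in both displays can be dropped.

**The Hessian.** Let
$$r(k,t)=EL(kU+t)=k^{-1}\int L(s)f\{(s-t)/k\}\,ds.$$
Split the integral at $s=t$. This shows that $\partial_kr$ and $\partial_tr+\nu L(t)/k$ are continuously differentiable. Hence $\nabla r$ is differentiable at $(\kappa,0)$. It is also locally Lipschitz, with a constant that grows at most exponentially in $|t|$.

By dominated convergence, the risk $Er(k,\beta^TW)$ is twice differentiable at $(\kappa,0)$. Its gradient there is zero, and its Hessian is $\mathrm{diag}(\partial_k^2r,\ \partial_t^2r\,I_d)$, where
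$$\partial_k^2r=\kappa^{-3}\int s^2f(s/\kappa)\,L''(ds),\qquad\partial_t^2r=\frac{\nu\psi(0)-E[\psi(\kappa U)U]}\kappa=\frac{\nu\psi(0)}\kappa .$$
Both are positive. For the first, note that the measure $L''$ is nonzero and has no atom at zero. Thus $(\kappa,0)$ is the unique minimizer of the risk.

**The limiting variance.** We use the following theorem for convex M-estimators (Niemiro, 1992; Hjort and Pollard, 1993). If the subgradient is square integrable near the population minimizer, and the risk has a positive definite Hessian there, then the estimator is asymptotically normal with the sandwich covariance. A penalty with $\lambda_n=o(n^{-1/2})$ changes the rescaled local criterion by $o(1)$ and does not affect this limit.

Let $\hat\beta_L$ denote the $\beta$-coordinates of the normalized fit $\hat u$. Then
$$\sqrt n\,\hat\beta_L\xrightarrow{d}N(0,v_LI_d),\qquad v_L=\frac{E\psi(\kappa U)^2}{\nu^2\psi(0)^2}\ge c\min(1,1/\kappa).\tag{A.17}$$
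The last inequality holds because $\psi\ge\psi(0)/2$ on a fixed interval to the right of zero.

**Selection.** Suppose that there are $J$ losses, and put $s=1/(4J)$. For $G\sim N(0,I_d)$ and every $z\in\mathbb R^d$,
$$P(\|G-z\|^2\le s^2d)\le e^{d/2}Ee^{-\|G-z\|^2/(2s^2)}\le(s\sqrt e)^d\le1/(2J).$$
The convergence in (A.17) is uniform over balls, because the limit is a nondegenerate normal law.

Let $z_n$ be the expectation of the $\beta$-coordinates of the selected classifier. By a union bound, with probability at least $1/2-o(1)$, all $J$ fits satisfy $n\|\hat\beta_L-z_n\|^2\ge s^2dv_L$. Hence
$$\liminf_{n\to\infty}n\,\mathrm{DBI}\ge\tfrac12s^2d\min_Lv_L.$$
Together with (A.16) and (A.17), this proves the theorem. ∎
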